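# The Price of Point-Based Error Bounds in POMDPs: Optimal Belief Sets and Bound Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of point-based value iteration is proportional to $\epsilon_b$, the largest $\ell_1$ distance from a belief to the nearest stored belief point. This bound has been observed to be hard to lower and costly to evaluate. We determine both costs when the maximum ranges over the entire belief space. First, with $n$ states and a fixed target $\epsilon\in(0,2)$, the least number of points achieving $\epsilon_b\le\epsilon$ is
$$\left(\frac{(2+\epsilon)^2}{8\epsilon}\right)^{n}$$
up to a factor polynomial in $n$. One sampling rule attains this for every target. Second, for an arbitrary belief set of input length $N$, computing $\epsilon_b$ is NP-hard, but it can be approximated within an additive $\delta$ in deterministic time $N^{O(\delta^{-4/3})}$. The exponent $4/3$ is optimal under the Satisfiability Hypothesis of Stearns and Hunt.

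## 1 Introduction

Point-based algorithms solve partially observable Markov decision problems (POMDPs) approximately, by planning at a finite set of beliefs. For Point-Based Value Iteration (PBVI), the loss is at most a known multiple of the covering radius $\epsilon_b$ of that set [Pineau *et al.*, 2003]. A user who needs this guarantee must make $\epsilon_b$ small and then verify that it is small.

Varakantham *et al.* [2007] tried to do so, and motivated their Expected Value Approximation (EVA) by the obstacles they met. Two of these concern us. (a) The bound stalled: on two benchmarks it did not improve as the belief set grew from about 30 points to about 1000. (b) The non-linear program for $\epsilon_b$ took longer than solving the POMDP with EVA. These findings involve one expansion heuristic and one solver. We ask what the two costs would be with the best possible belief set and the best possible algorithm.

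We answer with two techniques and a matching lower bound for each. The first, RFS (Random Face Sampling), reaches $\epsilon_b\le\epsilon$ with $n^{O(1)}\big((2+\epsilon)^2/(8\epsilon)\big)^n$ points. For fixed $\epsilon$, no belief set is smaller by more than a polynomial factor. For example, halving the trivial bound $\epsilon_b\le2$ takes about $(9/8)^n$ points, whereas uniform sampling needs $\Omega(2^n)$. This gives the exact exponential order of the covering number of the probability simplex in total variation, at every radius. To our knowledge, only non-matching bounds on its base were known.

The second technique, SWE (Sparse Witness Enumeration), returns a valid upper bound on $\epsilon_b$ with additive error $\delta$ in time $N^{O(\delta^{-4/3})}$, for any number of states. It exploits the first obstacle: with few points, $\epsilon_b$ is close to 2, which shrinks the search for a nearly farthest belief. Under the Satisfiability Hypothesis, no deterministic algorithm replaces $4/3$ by a smaller constant.

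These results concern the bound as Varakantham *et al.* evaluate it, over the entire belief space. The actual loss of a policy, or a bound over reachable beliefs only, may be much smaller.

## 2 Background: Point-Based Error Bounds

Let $S$ be the set of $n$ states, $\Delta$ the set of probability distributions (beliefs) on $S$, and $\mathcal B\subset\Delta$ a set of $m$ belief points. With discount factor $\gamma$, the PBVI bound is $(R_{max}-R_{min})\epsilon_b/(1-\gamma)^2$, where
$$\epsilon_b=\max_{b\in\Delta}\min_{c\in\mathcal B}\|b-c\|_1 .$$

**Overlap:** For non-negative vectors, write $|x|=\sum_s x(s)$, $x(A)=\sum_{s\in A}x(s)$, and
$$\mathrm{ov}(x,y)=\sum_s\min\{x(s),y(s)\}.$$
The total variation distance between beliefs is
$$d(b,c)=\tfrac12\|b-c\|_1=\sum_s(b(s)-c(s))_+=1-\mathrm{ov}(b,c).$$
Hence
$$\epsilon_b=2(1-\theta),\qquad\text{where }\ \theta=\min_{b\in\Delta}\max_{c\in\mathcal B}\mathrm{ov}(b,c).$$

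**Targets:** We write the target as $\epsilon=2r$, with $r\in(0,1)$, and put
$$\Lambda(r)=\frac{(1+r)^2}{4r}=\frac{(2+\epsilon)^2}{8\epsilon}.$$
In Sections 3 and 5.1, $r$ is fixed. Implied constants, and the meaning of "large $n$", may depend on $r$ alone. In computational statements, beliefs are rational and $N$ is the bit length of the input.

## 3 Random Face Sampling (RFS)

A uniformly random belief lies within distance $r$ of a given corner of $\Delta$ with probability $r^{n-1}$. Uniform sampling therefore needs $\Omega(r^{-n})$ points. RFS does better by sampling faces of all dimensions, and it does not need to know the target.

---
**Algorithm 1** RFS: generate one belief point

1. Draw $k$ uniformly from $\{1,\dots,n\}$.
2. Draw a uniformly random set $A$ of $k$ states.
3. Return a uniformly random belief supported on $A$.

---

Let $\pi$ be the law of this point. To show that $\pi$ gives enough weight to the neighborhood of every belief $b$, we perturb $b$ by exponential noise, tune the noise by a continuity argument, and compare densities.

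**Proposition 1** *For large $n$ and every $b\in\Delta$,*
$$\pi\{c: d(b,c)\le r-1/n\}=\Omega\big(n^{-21}\Lambda(r)^{-n}\big).$$

**Proof.** Let $\rho=r-2/n$. For $y\ge0$ define
$$U(y)=\sum_s(y(s)-b(s))_+,\qquad D(y)=\sum_s(b(s)-y(s))_+ .$$
Let $H$ be the set of $y\ge0$ for which both quantities lie in $[\rho,\rho+1/n]$. For $y\in H$, the mass $|y|=1+U-D$ is within $1/n$ of 1. Moreover, $d(b,y/|y|)$ is at most $D$ if $|y|\le1$, and at most $U$ otherwise. In both cases it is at most $r-1/n$.

Let $E_s,E'_s$ $(s\in S)$ be independent exponential variables of mean 1. For $\tau,\sigma\ge0$ put
$$Y_{\tau,\sigma}(s)=(b(s)+\tau E_s-\sigma E'_s)_+ .$$
At this point,
$$U=\sum_s(\tau E_s-\sigma E'_s)_+,\qquad D=\sum_s\min\{b(s),(\sigma E'_s-\tau E_s)_+\}.$$

*1. Some fixed $\tau,\sigma>0$ give $\Pr[Y_{\tau,\sigma}\in H]=\Omega(n^{-19})$.*

Let $R_s=E'_s/E_s$, and let $s_0$ minimize $R_s$. Consider three conditions:

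- All $E_s$ and $E'_s$ lie in $[n^{-2},n]$.
- Any two of the $R_s$ differ by at least $n^{-3}$.
- $b(s_0)\le1-r$.

The first fails with probability $O(1/n)$ by a union bound. So does the second, because $R_s$ has density $(1+x)^{-2}\le1$. The third fails with probability at most $1/((1-r)n)$, because $s_0$ is uniform. For large $n$, all three hold with probability at least $1/2$. Fix such an outcome.

Let $\rho'=\rho+1/(2n)$. As a function of $\tau$, $U$ is continuous, starts at zero, is unbounded, and increases strictly once positive. So each $\sigma\ge0$ has a unique $\tau(\sigma)>0$ with $U=\rho'$, and $\tau(\sigma)$ is continuous. Since $U\le1$, the term for $s_0$ gives
$$\tau(\sigma)\le\sigma R_{s_0}+n^2 .$$
Along this curve, $D=0$ at $\sigma=0$. At $\sigma=2n^5$, every $s\ne s_0$ satisfies
$$\sigma E'_s-\tau E_s=E_s(\sigma R_s-\tau)\ge n^{-2}(2n^2-n^2)=1,$$
so $D\ge1-b(s_0)\ge r>\rho'$. Hence $U=D=\rho'$ for some $\sigma\le2n^5$ and $\tau\le3n^8$.

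Both $U$ and $D$ are $n^2$-Lipschitz in each parameter. Round $\tau$ and $\sigma$ up to positive multiples of $1/(4n^3)$. This moves $U$ and $D$ by at most $1/(2n)$, so the resulting point lies in $H$. There are at most $96n^{19}$ rounded pairs, and one of them therefore succeeds with probability at least $1/(192n^{19})$.

*2. For this pair, the density of $Y=Y_{\tau,\sigma}$ on $H$ is small.*

The variable $\tau E_s-\sigma E'_s$ has density $e^{-z/\tau}/(\tau+\sigma)$ for $z>0$ and $e^{z/\sigma}/(\tau+\sigma)$ for $z<0$. Put $p=\sigma/(\tau+\sigma)$ and $\lambda=1/\tau+1/\sigma$. Then $1/(\tau+\sigma)=p(1-p)\lambda$ and $\Pr[Y(s)=0]=pe^{-b(s)/\sigma}$.

On vectors with a given support $A$ of size $k$, the law of $Y$ thus has Lebesgue density
$$f(y)=p^n(1-p)^k\lambda^k e^{-U(y)/\tau-D(y)/\sigma}.$$
On $H$ the exponential factor is at most $e^{-\lambda\rho}$. Both $\binom{n+k}{k}p^n(1-p)^k$ and $(\lambda\rho)^ke^{-\lambda\rho}/k!$ are probabilities, so
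$$f(y)\le\frac{k!}{\rho^k\binom{n+k}{k}}\qquad(y\in H).$$

*3. Comparison with RFS.*

Draw $k$ and $A$ as in Algorithm 1, and then draw $y$ uniformly from $\{y\in\mathbb R_{>0}^A:|y|\le1+1/n\}$. The normalized vector $y/|y|$ has law $\pi$. On $H$, the density of $y$ satisfies $g(y)\ge k!/\big(en\binom nk\big)$. Therefore
$$\frac{f(y)}{g(y)}\le\frac{en\binom nk}{\rho^k\binom{n+k}{k}}
=\frac{en\binom{2n}{n-k}\rho^{n-k}}{\rho^n\binom{2n}{n}}
\le en(2n+1)\Lambda(\rho)^n .$$
The last step uses $\binom{2n}{n-k}\rho^{n-k}\le(1+\rho)^{2n}$ and $\binom{2n}n\ge4^n/(2n+1)$.

Since $\rho=r-2/n$, we have $\Lambda(\rho)^n=O(\Lambda(r)^n)$. Integrating over $H$ and applying step 1 gives $\Pr[y\in H]=\Omega(n^{-21}\Lambda(r)^{-n})$. ■

**Proposition 2** *A set of $\lceil n^{23}\Lambda(r)^n\rceil$ independent RFS points has $\epsilon_b\le2r$ with probability $1-e^{-\Omega(n^2)}$.*

**Proof.** Every belief is within distance $1/n$ of a belief whose entries are multiples of $n^{-2}$. There are at most $(n^2+1)^n$ of these. By Proposition 1, each has a sampled point within distance $r-1/n$, except with probability $e^{-\Omega(n^2)}$. Apply a union bound and the triangle inequality. ■

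## 4 Sparse Witness Enumeration (SWE)

We now evaluate $\epsilon_b$ for a given $\mathcal B$. Put $L=1+\lceil\log_2m\rceil$, so that $e^{-L}<1/m$.

The sampling argument of Althöfer [1994] and Lipton *et al.* [2003] replaces a farthest belief by one supported on $O(L/\delta^2)$ states. Trying all such beliefs takes quasi-polynomial time. However, the overlaps to be preserved shrink as $n$ grows, and small overlaps need fewer samples.

**Proposition 3** *Every belief set satisfies $\theta\le5\sqrt{L/n}$.*

**Proof.** Let $b$ be the empirical distribution of $k=\lceil\sqrt{nL}\rceil$ independent uniform states $s_1,\dots,s_k$. For $c\in\mathcal B$, put $W_i=\min\{1,kc(s_i)\}$. Then $\mathrm{ov}(b,c)\le\frac1k\sum_iW_i$.

Since $0\le W_i\le1$ and $\mathbb EW_i\le k/n$, we have $\mathbb E\exp(\sum_iW_i)\le\exp(2k^2/n)$. Thus $\sum_iW_i\ge2k^2/n+L$ with probability at most $e^{-L}$. Some $b$ avoids this event for every $c$, and so
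$$\theta\le2k/n+L/k\le5\sqrt{L/n}.\qquad■$$

---
**Algorithm 2** SWE$(\mathcal B,\delta)$

1. Set $w=5\sqrt{L/n}$. If $w\le\delta$, return 2.
2. Set $h=\lceil3wL/\delta^2\rceil$.
3. Let $v$ be the minimum of $\max_{c\in\mathcal B}\mathrm{ov}(b,c)$ over beliefs $b$ whose entries are multiples of $1/h$.
4. Return $2(1-v+\delta)$.

---

**Proposition 4** *For $0<\delta\le1$, SWE returns a number in $[\epsilon_b,\epsilon_b+2\delta]$ in time $N^{O(1)}(2m)^{O(\delta^{-4/3})}$.*

**Proof.** If $w\le\delta$, Proposition 3 gives the claim. Suppose $w>\delta$. Clearly $v\ge\theta$, so correctness reduces to $v\le\theta+\delta$.

Let $b^*$ attain $\theta$, and let $A_c=\{s:b^*(s)\le c(s)\}$. Every belief $b$ satisfies
$$\mathrm{ov}(b,c)\le b(A_c)+c(S\setminus A_c),$$
with equality at $b^*$. In particular, $b^*(A_c)\le\theta\le w$. Let $b$ be the empirical distribution of $h$ independent draws from $b^*$. The Chernoff bound gives
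$$\Pr[b(A_c)\ge b^*(A_c)+\delta]\le\exp\!\Big(-\frac{h\delta^2}{2w+\delta}\Big)\le e^{-L}.$$
A union bound over $c$ yields $v\le\theta+\delta$.

For the running time, use $\ln(1+x)\le x^a/a$ with $a=2/3$ and with $a=1/3$. The number of beliefs enumerated is at most
$$\binom{n+h}{h}\le(1+h/n)^n(1+n/h)^h\le\exp\big(\tfrac92n^{1/3}h^{2/3}\big).$$
As $w>\delta$, we have $h\le4wL/\delta^2=20L^{3/2}n^{-1/2}\delta^{-2}$. The powers of $n$ cancel, leaving at most $\exp(34L\delta^{-4/3})$ beliefs. Each is evaluated in polynomial time. ■

## 5 Lower Bounds

This section shows that (1) no belief set is substantially smaller than that of RFS (Section 5.1), and (2) under the Satisfiability Hypothesis, the exponent of SWE cannot be lowered (Section 5.2).

### 5.1 Number of Belief Points

We construct a random vector against which all belief points perform equally well, in the sense of an exponential moment.

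**Proposition 5** *For large $n$, every belief set with $\epsilon_b\le2r$ has $m=\Omega\big(n^{-1/2}\Lambda(r)^n\big)$.*

**Proof.** Put
$$\nu=\frac{1-r}{1+r},\qquad\mu=\frac{\nu^2}{1-\nu},\qquad\lambda=2\mu+\nu .$$
Then $\lambda(1-r)=2\mu$ and $1-\nu^2=1/\Lambda(r)$.

Let $X$ have independent coordinates. Each equals zero with probability $1-\nu$ and has density $\nu^2e^{-\nu x}$ on $x>0$, so its mean is 1. For any $y\ge0$, splitting the expectation at $0$ and $y$ gives
$$\begin{aligned}
\mathbb E\,e^{\lambda\min\{X(s),y\}-\mu X(s)-\mu y}
&=(1-\nu)e^{-\mu y}+\frac{\nu^2}{\mu}(1-e^{-\mu y})+\frac{\nu^2}{\mu+\nu}\\
&=1-\nu^2 .
\end{aligned}$$
The value does not depend on $y$. Consequently, for every belief $c$, the variable
$$W_c=\exp\big(\lambda\,\mathrm{ov}(X,nc)-\mu|X|-\mu n\big)$$
has mean exactly $\Lambda(r)^{-n}$.

By the Berry–Esseen theorem, there is a constant $C$ such that, for large $n$, the event $n\le|X|\le n+C$ has probability at least $n^{-1/2}$. On this event, choose $c\in\mathcal B$ within distance $r$ of $X/|X|$. Since $|X|\ge n$, we get $\mathrm{ov}(X,nc)\ge(1-r)n$, and hence $W_c\ge e^{-\mu C}$. Therefore
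$$m\Lambda(r)^{-n}=\mathbb E\sum_{c\in\mathcal B}W_c\ge e^{-\mu C}n^{-1/2}.\qquad■$$

Propositions 2 and 5 together determine the optimal number of points up to a polynomial factor.

### 5.2 Time to Compute the Bound

We use the Satisfiability Hypothesis (SH) of Stearns and Hunt [1990] in the following form: *for no $\zeta<1$ can satisfiability of 3-CNF formulas with $\ell$ clauses be decided deterministically in time $2^{O(\ell^\zeta)}$.* We avoid the stronger Exponential Time Hypothesis, whose refutation has been reported. See [arXiv:2612.07761], which adopts SH for that reason.

Clauses have at most three literals, on distinct variables. Call a formula *$\kappa$-far* if every assignment violates more than a fraction $\kappa$ of its clauses. We use the quasi-linear PCP theorem [Dinur, 2007], with the degree reduction of Papadimitriou and Yannakakis [1991]:

> There are constants $\kappa\in(0,1)$ and $d_0$, and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to 3-CNF formulas with at most $\ell(\log\ell)^{O(1)}$ clauses, in which each variable occurs at most $d_0$ times. It sends satisfiable formulas to satisfiable formulas, and unsatisfiable formulas to $\kappa$-far formulas.

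Let $q\ge8$ be an integer, let $t$ be a multiple of $2q$, and put $\eta=1/(2q)$. The reduction has two ingredients. The first is a small family of sets that detects any departure from the uniform distribution $u$ on $[t]=\{1,\dots,t\}$. It adapts the classical argument for the Gale–Berlekamp switching game [Brown and Spencer, 1971].

**Proposition 6** *In time $t^{O(1)}2^{O(t/q^2)}$ one can list a family $\mathcal F$ of subsets of $[t]$, each of size $\eta t$, such that every distribution $p$ on $[t]$ has a set $J\in\mathcal F$ with*
$$p(J)\ge\eta+\frac{\|p-u\|_1}{7q^{3/2}} .$$

**Proof.** Decompose the complete graph on $[t]$ into $t-1$ perfect matchings. Split each matching into $q$ batches of $\eta t$ ordered pairs. Split each batch into $\lceil\eta t/q\rceil$ blocks of at most $q$ pairs. Take an explicit 4-wise independent sample space $Z$ of uniform signs in $\{\pm1\}^q$, of size $q^{O(1)}$ [Alon *et al.*, 1986].

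A set $J$ is specified by a batch, a vector $z\in Z$, and a sign $\xi_g$ for each block $g$ of the batch. From the $i$-th pair of block $g$, it takes the first element if $\xi_gz_i=1$, and the second otherwise. The number of sets is as required.

Let $x_g$ list the differences $p(\text{first})-p(\text{second})$ in block $g$, padded with zeros to length $q$. Then
$$p(J)=\tfrac12p(\text{elements of the batch})+\tfrac12\sum_g\xi_g\,z\cdot x_g .$$
Choose the $\xi_g$ to make every term non-negative. Over $z\in Z$, the variable $z\cdot x_g$ has second moment $\|x_g\|_2^2$ and fourth moment at most $3\|x_g\|_2^4$. Hölder's inequality gives
$$\mathbb E|z\cdot x_g|\ge\|x_g\|_2/\sqrt3\ge\|x_g\|_1/\sqrt{3q}.$$
Averaging over $z$, batches and matchings, some $J$ satisfies
$$p(J)\ge\eta+\frac{1}{2q\sqrt{3q}\,(t-1)}\sum_{i<j}|p(i)-p(j)| .$$
The sum is at least $\frac t2\|p-u\|_1$ by the triangle inequality, and $4\sqrt3<7$. ■

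The second ingredient measures the probability of a set through overlaps. Call a non-negative vector of mass at most $1/2$ a *test*.

**Proposition 7** *For any set $I$ of at most $4t/q$ states, there is an explicit family of $2^{O(1+t/q^2)}$ tests supported on $I$ such that every belief $b$ has $\mathrm{ov}(b,c)\ge\min\{b(I),1/q\}$ for some test $c$ in the family.*

**Proof.** For empty $I$, take the zero vector. Otherwise, split $I$ into $G=O(1+t/q^2)$ groups $I_g$ of at most $q/4$ states. For all non-negative integers $k_1,\dots,k_G$ with sum at most $2G$, include the vector equal to $k_g/(qG)$ on every state of $I_g$. There are at most $2^{3G}$ such vectors, each of mass at most $(q/4)(2/q)=1/2$.

Given $b$, choose $y_g\in[0,b(I_g)]$ with sum $\min\{b(I),1/q\}$, and take $k_g=\lceil qGy_g\rceil$. These integers sum to at most $2G$. Group $I_g$ contributes at least $\min\{b(I_g),k_g/(qG)\}\ge y_g$ to the overlap. ■

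The reduction now forces a belief to spread evenly over several partitions of the states while having small support.

**Proposition 8** *Let $\varphi$ be a 3-CNF formula with $t$ clauses and at most $d_0$ occurrences of each variable, and put $\beta=\kappa/(12d_0)$. In time $t^{O(1)}2^{O(t/q^2)}$ one can construct a belief set such that:*

1. *If $\varphi$ is satisfiable, then $\theta\le\eta$.*
2. *If $\varphi$ is $\kappa$-far, then $\theta\ge\eta+\beta/(7q^{3/2})$.*

**Proof.** *States.* Create an ordinary state for each clause and each assignment to its variables that satisfies it. There are at most $7t$ ordinary states. Add one dummy state.

*Partitions.* Form a multigraph on the clauses, joining two clauses by one edge for each variable they share. Its degree is at most $3(d_0-1)$, so greedy coloring splits its edges into fewer than $6d_0$ matchings. Add the empty matching, for a total of $K\le6d_0$.

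Each matching partitions the ordinary states into $t$ parts, possibly empty, of size at most 8:

- An unmatched clause gives one part, consisting of its states.
- An edge joining $C$ and $C'$ through the variable $x$ gives two parts. One holds the states of $C$ with $x=1$ and those of $C'$ with $x=0$. The other holds the remaining states of $C$ and $C'$.

A satisfying assignment selects $t$ states that meet every part of every partition exactly once. Conversely, suppose a set of states meets every part at most once. Its states then belong to distinct clauses and agree on shared variables, so these clauses can be satisfied together.

*Belief points.* Let $c_0$ equal $\eta/t$ on every ordinary state. Its mass is at most $7\eta\le1/2$, so it is a test. For each partition and each $J\in\mathcal F$, let $I$ be the union of the parts indexed by $J$. Then $|I|\le4t/q$, and we add the tests of Proposition 7 for $I$. Complete each test $c$ to a belief $\hat c$ by putting its remaining mass on the dummy state. These beliefs form $\mathcal B$.

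In computing $\theta$, it suffices to consider beliefs on ordinary states. Indeed, suppose $b$ has dummy mass $a$ and equals $(1-a)b'$ elsewhere, for a belief $b'$. Since $\mathrm{ov}(b',c)\le1/2$,
$$\mathrm{ov}(b,\hat c)\ge a/2+(1-a)\,\mathrm{ov}(b',c)\ge\mathrm{ov}(b',c)=\mathrm{ov}(b',\hat c).$$

*Satisfiable case.* Let $b$ be uniform on the $t$ states selected by a satisfying assignment. Then $\mathrm{ov}(b,c_0)=\eta$. Every other test is supported on a set $I$ with $b(I)=\eta$. Thus $\theta\le\eta$.

*Far case.* Let $b$ be any belief on ordinary states. Each partition induces a distribution $p$ on its $t$ parts. There are two possibilities.

1. Some partition has $\|p-u\|_1\ge\beta$. Propositions 6 and 7 give a test with overlap at least $\eta+\beta/(7q^{3/2})$, since this number is below $1/q$.

2. Every partition has $\|p-u\|_1<\beta$. Then each has at least $(1-\beta)t$ parts of mass at least $1/(2t)$. Such a part contains a state of mass at least $1/(16t)\ge\eta/t$. Hence $T=\{s:b(s)\ge\eta/t\}$ meets at least $(1-\beta)t$ parts of each partition.

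   Suppose $|T|\le(1+\beta)t$. In every part of every partition that meets $T$, mark all but one of its states in $T$. Each partition marks at most $|T|-(1-\beta)t$ states. The unmarked states of $T$ meet every part at most once, and their number is at least
   $$K(1-\beta)t-(K-1)|T|\ge(1-2K\beta)t\ge(1-\kappa)t .$$
   This contradicts $\varphi$ being $\kappa$-far. So $|T|>(1+\beta)t$, and
   $$\mathrm{ov}(b,c_0)\ge\eta(1+\beta)\ge\eta+\beta/(7q^{3/2}).\qquad■$$

**Proposition 9** *Consider deterministic algorithms that approximate $\epsilon_b$ within an additive $\delta$, given an arbitrary belief set and $\delta$.*

1. *Computing $\epsilon_b$ is NP-hard, and no such algorithm runs in time polynomial in $N$ and $1/\delta$ unless P = NP.*
2. *Under SH, no such algorithm runs in time $2^{O(\delta^{-C})}N^{O(\delta^{-\alpha})}$, for any constants $C\ge1$ and $0\le\alpha<4/3$.*

**Proof.** Apply the PCP theorem to a formula with $\ell$ clauses, where $\ell$ is large. By taking disjoint copies, we may assume that the output has at least $\ell$ clauses. Fix $a\in(0,1/2]$ and set $q=\lceil\ell^a\rceil$. Add fewer than $2q$ unit clauses on fresh variables, so that the number $t=\ell^{1+o(1)}$ of clauses is a multiple of $2q$. This at most halves $\kappa$.

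By Proposition 8, approximating $\epsilon_b$ within a suitable $\delta=\Theta(q^{-3/2})$ decides the original formula. Both the construction time and $N$ are at most $t^{O(1)}2^{O(t/q^2)}$.

For part 1, first enlarge the PCP output in the same way, but take $q$ to be the ceiling of the square root of its number of clauses. Then $t/q^2=O(1)$, so the construction time and $1/\delta$ are polynomial in $\ell$.

For part 2, take $a=1/(3C)$. The logarithm of the total running time is
$$O\big(q^{3C/2}+q^{3\alpha/2}(t/q^2+\log t)\big)\le O(\ell^{1/2})+\ell^{\,1-a(2-3\alpha/2)+o(1)} .$$
Since $\alpha<4/3$, this is $O(\ell^\zeta)$ for some $\zeta<1$, contradicting SH. ■

## 6 Related Work

Earlier work divides into covering estimates and algorithms. In POMDP planning, Pineau *et al.* [2003] introduced the bound studied here, and Varakantham *et al.* [2007] formulated and measured its computation. Hsu *et al.* [2007] bound planning time by covering numbers of reachable belief spaces.

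For the full simplex, a ball of radius $r$ in its affine hull is a translate of $r(\Delta-\Delta)$. The volume of this body [Rogers and Shephard, 1957] gives a lower bound with base $1/(4r)$, which is trivial for $r\ge1/4$. The covering theorem of Rogers and Zong [1997] gives an upper bound with base $(\sqrt{1+r}+\sqrt r)^2/(4r)$. At $r=1/2$, these leave the base between 1 and about 1.87, whereas its value is $9/8$. Recent results treat different covers: the simplex by smaller simplices [Chen *et al.*, 2026], the simplex in Kullback–Leibler divergence [Compton *et al.*, 2026], and the $\ell_1$ ball by smaller $\ell_1$ balls [arXiv:2612.46396]. The last obtains an exact base through rate-distortion theory. Our Proposition 5 is likewise a dual bound of rate-distortion type [Berger, 1971]. Mixtures of an atom and an exponential also occur as extremal distributions in [Verdú, 1996].

Among algorithms, the closest analogues concern strings. Farthest String has an approximation scheme [Lanctot *et al.*, 2003]. For Closest String with relative error $\delta$, Ma and Sun [2009] obtain time $N^{O(\delta^{-2})}$, and Cygan *et al.* [2016] give a conditional lower bound with exponent of order $1/\delta$. Haines *et al.* [2013] study the farthest-point problem in Euclidean distance and prove it NP-hard over a box. These results do not cover total variation on the simplex, where Proposition 3 lowers the usual sampling exponent from 2 to $4/3$.

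## 7 Summary

We have determined two costs of the PBVI error bound over the entire belief space. Reaching a fixed target $\epsilon_b\le\epsilon$ takes $\big((2+\epsilon)^2/(8\epsilon)\big)^n$ belief points up to a polynomial factor, and RFS attains this number. No expansion heuristic can avoid that exponential growth. Evaluating $\epsilon_b$ is NP-hard, but SWE does it in polynomial time for every fixed additive accuracy $\delta$. The degree of the polynomial is $O(\delta^{-4/3})$, and under SH the exponent $4/3$ cannot be reduced.

## References

[Alon *et al.*, 1986] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

[Althöfer, 1994] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 1994.

[arXiv:2612.07761] An EPTAS for makespan minimization on uniform machines. Preprint.

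[arXiv:2612.46396] Exact asymptotics for covering functionals of finite-dimensional ell-p balls. Preprint.

[Berger, 1971] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

[Brown and Spencer, 1971] T. Brown and J. Spencer. Minimization of ±1 matrices under line shifts. *Colloq. Math.*, 23, 1971.

[Chen *et al.*, 2026] F. Chen, C. He, and S. Wu. Dimension-free estimates for covering functionals of simplices and $\ell_p$ balls. arXiv:2606.01082, 2026.

[Compton *et al.*, 2026] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[Cygan *et al.*, 2016] M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Lower bounds for approximation schemes for Closest String. In *SWAT*, 2016.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

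[Haines *et al.*, 2013] S. Haines, J. Loeppky, P. Tseng, and X. Wang. Convex relaxations of the weighted maxmin dispersion problem. *SIAM J. Optim.*, 23, 2013.

[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[Lanctot *et al.*, 2003] J. K. Lanctot, M. Li, B. Ma, S. Wang, and L. Zhang. Distinguishing string selection problems. *Inform. and Comput.*, 185, 2003.

[Lipton *et al.*, 2003] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *EC*, 2003.

[Ma and Sun, 2009] B. Ma and X. Sun. More efficient algorithms for Closest String and Substring problems. *SIAM J. Comput.*, 39, 2009.

[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43, 1991.

[Pineau *et al.*, 2003] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

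[Rogers and Shephard, 1957] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 8, 1957.

[Rogers and Zong, 1997] C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44, 1997.

[Stearns and Hunt, 1990] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Math. Systems Theory*, 23, 1990.

[Varakantham *et al.*, 2007] P. Varakantham, R. T. Maheswaran, T. Gupta, and M. Tambe. Towards efficient computation of error bounded solutions in POMDPs: Expected value approximation and dynamic disjunctive beliefs. In *IJCAI*, 2007.

[Verdú, 1996] S. Verdú. The exponential distribution in information theory. *Problems of Information Transmission*, 32, 1996.
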